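# The Limits of One-Sided Fees in Networked Markets

Claude

*Autonomous unpublished manuscript*

Many platforms collect fees from only one side of their market. In the networked market model of Birge, Candogan, Chen, and Saban, a platform that uses type-specific fees and picks the better side to charge retains at least half of its optimal two-sided revenue. We study how far this guarantee can be improved.

Without further assumptions it cannot be improved. The factor 1/2 is tight, even on complete networks with regular value distributions. It is also NP-hard to distinguish markets where one-sided fees earn almost all of the optimal revenue from markets where they earn barely more than half. When the supply of every seller type has price elasticity at most $k$, we characterize the exact worst-case share $\rho_k$ earned by charging only buyers, over all networks and buyer distributions. We obtain $\rho_1=3/4$ and a closed form for $k\le1$. For $k>1$, we show that $1/\rho_k$ is within $0.14$ of $(1+1/k)\ln(1+k)$. For each fixed rational $k$, it is NP-hard to approximate the best buyer-only revenue within any constant factor above $\rho_k$. Charging only sellers guarantees no positive share, even with uniform distributions.

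*Key words:* Platform Pricing; One-sided Fees; Compatibility Networks; Hardness of Approximation

## 1. Introduction

A marketplace must decide who pays for its services. With one type of buyer and one type of seller this decision is immaterial, because the transaction price adjusts to shift any fee from one party to the other. Birge et al. (2021) showed that the decision matters once there are several types, linked by a compatibility network. A platform that charges only buyers cannot treat seller types differently unless the market happens to give them different prices. The same holds with the sides reversed.

Birge et al. also bounded the resulting loss. They compute the optimal two-sided subscriptions and waive them on one side, and they show that one of the two choices keeps at least half of the revenue. In their numerical example, however, the best buyer-only fees keep about 93%. This leaves room for a better guarantee, and for a better way of choosing the fees.

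The objective of this paper is to find the limits of both. We (i) show that the factor 1/2 is tight, (ii) characterize the exact guarantee for buyer-only fees under a bound on supply elasticity, and (iii) show that both guarantees are thresholds for NP-hardness.

Our first example needs no sparsity: every buyer is compatible with every seller. Half of the optimal revenue comes from discriminating among buyers and half from discriminating among sellers, and a one-sided scheme forfeits nearly all of one half. The example does rely on very elastic supply.

We then suppose that each seller type's supply has elasticity at most $k$. We prove that no network is worse for buyer-only fees than a market in which a single monopsonist must offer all sellers the same price. This reduces the worst case over networks to a one-dimensional problem, whose value we call $\rho_k$. For concave seller distributions, such as uniform or exponential ones, charging only buyers earns at least 3/4 of the optimal revenue, and this is tight. The distributions may differ arbitrarily across types.

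Finally, one might hope for an algorithm that finds good one-sided fees whenever they exist. We show that it is NP-hard to tell whether one-sided fees can earn almost all of the optimal revenue or barely more than half of it. Under the elasticity bound, the same holds for buyer-only fees with $\rho_k$ in place of 1/2. Thus, although optimal two-sided fees solve a convex program, the rule of Birge et al. already has the best constant approximation factor for one-sided fees unless P = NP.

All proofs are in the appendix, except for the short verification of Example 1.

### 1.1. Literature Review

Whether the division of fees between the sides matters is a defining question for two-sided markets (Rochet and Tirole 2006). The closest result to ours is Proposition 5 of Birge et al. (2021); we follow the numbering of their working-paper version. It gives the factor 1/2 and shows that nothing is lost when all types on the uncharged side share one distribution. We know of no later improvement or matching example. Niazadeh et al. (2014) study a different restriction, affine fees, with one buyer and one price-setting seller. D'Amico-Wong et al. (2024) prove hardness results for a platform that chooses which trading links to add.

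A second related literature compares uniform pricing with third-degree price discrimination (Malueg and Snyder 2006, Bergemann et al. 2022). Our examples in Section 3 use its familiar device of many segments that yield equal revenue at different prices. Our guarantee in Section 4 must also handle prices that form in equilibrium on a network. That result is in the spirit of Roughgarden (2003), who showed that the price of anarchy of selfish routing is attained on the simplest networks. For $k\le 1$, our formula for $1/\rho_k$ coincides with his expression for latencies of degree $k$.

One-sided fee design is also close to envy-free pricing with uniform budgets, which is hard to approximate (Briest 2008, Chalermsook et al. 2013). Anshelevich et al. (2017) study a version with a continuum of buyers. These results do not by themselves give our thresholds. Since the platform can always secure half of the two-sided optimum, a gap of two requires hard instances in which one-sided fees may earn *almost all* of it. We obtain such instances from the hardness of agnostically learning monomials (Feldman 2006, Feldman et al. 2009), using a hybrid argument of the kind introduced by Goldwasser and Micali (1984).

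## 2. Model and Preliminary Results

We use the model of Birge et al. (2021). Seller types $i\in\mathcal S$ and buyer types $j\in\mathcal B$ are the nodes of a finite bipartite graph without isolated nodes, and $N(\cdot)$ denotes a node's neighbors. Each type is a continuum of agents who trade at most one unit. The types have masses $s_i,b_j>0$ and value distributions $F_{s_i},F_{b_j}$. Their supply and demand curves are
$$S_i(w)=s_iF_{s_i}(w),\qquad D_j(y)=b_j\big(1-F_{b_j}(y)\big).$$
We keep the two standing assumptions of that paper, and all our examples satisfy them.

**Assumption 1.** Each distribution is nonatomic and has a finite mean. Its support is an interval starting at $0$, in whose interior the distribution function is continuously differentiable and strictly increasing.

**Assumption 2 (Regularity).** The maps $r\mapsto rF_{b_j}^{-1}(1-r)$ and $r\mapsto -rF_{s_i}^{-1}(r)$ are strictly concave on $[0,1]$.

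The platform sets commission rates $\gamma_i^s\in[0,1]$, $\gamma_j^b\ge0$ and subscription fees $\mu_i^s,\mu_j^b\ge0$. Given seller prices $p$, let $u_j(p)=\min_{i\in N(j)}p_i$. A trading seller nets $w_i=(1-\gamma_i^s)p_i-\mu_i^s$, and a trading buyer pays $y_j=(1+\gamma_j^b)u_j(p)+\mu_j^b$. A *flow* is a nonnegative vector $x$ indexed by the edges.

**Definition 1.** Prices $p$ and a flow $x$ form a *competitive equilibrium* if, for all $i$ and $j$,
$$q_i^s:=\sum_jx_{ij}=S_i(w_i),\qquad q_j^b:=\sum_ix_{ij}=D_j(y_j),$$
and $x_{ij}>0$ only if $p_i=u_j(p)$.

The platform's equilibrium revenue is
$$V=\sum_{i,j}x_{ij}(y_j-w_i).\tag{1}$$
Let $V_{opt}$ be its supremum over all fees. Let $V_b$ and $V_s$ be the suprema when only buyers, or only sellers, are charged. We use the following results of Birge et al. (2021).

- **(F1)** Given the fees, an equilibrium exists, and all equilibria yield the same revenue (their Proposition 1 and Corollary 1).
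- **(F2)** $V_{opt}$ is the maximum of $\sum_jq_j^bF_{b_j}^{-1}(1-q_j^b/b_j)-\sum_iq_i^sF_{s_i}^{-1}(q_i^s/s_i)$ over flows with $q_i^s\le s_i$ and $q_j^b\le b_j$ (their Theorem 1).
- **(F3)** $\max\{V_s,V_b\}\ge V_{opt}/2$ (their Proposition 5).

Our lower bounds on $V_b$ rest on the next lemma. It says that a plan which leaves some willing sellers unmatched can still be implemented, because competition among sellers only lowers prices.

**Lemma 1.** *Suppose that prices $\hat p\ge0$, numbers $(v_j)_{j\in\mathcal B}$, and a flow $\hat x$ satisfy:*

*(a) $\hat x_{ij}>0$ only if $\hat p_i=u_j(\hat p)\le v_j$;*

*(b) $\sum_j\hat x_{ij}\le S_i(\hat p_i)$ for all $i$, and $\sum_i\hat x_{ij}\le D_j(v_j)$ for all $j$.*

*Then $V_b\ge\sum_{i,j}\hat x_{ij}(v_j-\hat p_i)$, even if the platform uses subscriptions only.*

## 3. Charging the Better Side of the Market

We first show that (F3) is tight.

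**Proposition 1.** *For every $\varepsilon>0$, there is an instance on a complete bipartite network with $\max\{V_s,V_b\}\le(1/2+\varepsilon)V_{opt}$.*

The instance has $L$ types on each side, and the two types with index $\ell$ have mass $2^\ell$. Their values are concentrated near $1+2^{-\ell}$ for buyers and $1-2^{-\ell}$ for sellers. Measured against a reference price of one, each of the $2L$ types can contribute one unit of revenue. All types on an uncharged side face the same price, and together they contribute only a constant.

The two sides are not interchangeable. Seller-only fees can fail even with uniform distributions.

**Example 1.** One seller type has mass $s$ and values uniform on $[0,1]$. It is compatible with buyer types $\ell=1,\dots,L$, where type $\ell$ has mass $2^{\ell+2}/L$ and values uniform on $[0,2^{-\ell}]$. Since $yD_\ell(y)\le1/L$, we have $V_{opt}\le1$.

If only sellers are charged, all buyers pay the same price $p$, and only types with $2^\ell<1/p$ trade. Their total mass is at most $8/(pL)$, so $V_s\le8/L$.

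Now take $v_\ell=2^{-\ell-1}$, send flow $D_\ell(v_\ell)$ to type $\ell$, and let $Q$ be the total flow. For large $s$, Lemma 1 applies with $\hat p=Q/s$ and gives $V_b\ge1-Q^2/s$. Hence, for any $\varepsilon>0$, suitable $L$ and $s$ give $V_s\le\varepsilon$ and $1-\varepsilon\le V_b\le V_{opt}\le1$. □

## 4. Charging Only the Buyers

We now show that the performance of buyer-only fees is governed by the elasticity of supply. We identify the worst case (Section 4.1) and then evaluate it (Section 4.2).

### 4.1. The Worst-Case Network

**Definition 2.** For $k>0$, supply has *elasticity at most $k$* if $F_{s_i}(w)/w^k$ is nonincreasing on $(0,\infty)$ for every $i\in\mathcal S$.

Equivalently, $wF_{s_i}'(w)/F_{s_i}(w)\le k$ in the interior of the support. Concave distribution functions satisfy this with $k=1$. Weibull distributions, which Birge et al. fit to Airbnb hosts, satisfy it with $k$ equal to the largest shape parameter.

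Let $\kappa=k/(k+1)$. Our benchmark is a monopsonist who values every unit at one and faces seller groups with supply curves $\min\{1,(w/c)^k\}$, where $c\in[0,\kappa]$. For $c=0$ we read this curve as $1$ for all $w>0$. A *profile* is a nonzero finite measure $\nu$ on $[0,\kappa]$ that gives the sizes of the groups. Define
$$S_\nu(w)=\int\min\{1,(w/c)^k\}\,d\nu(c),\qquad \Pi(\nu)=\int(1-c)\,d\nu(c),\qquad U(\nu)=\sup_{0<w\le1}(1-w)S_\nu(w).$$
The best price for group $c$ is $c$. Thus $\Pi(\nu)$ is the profit from pricing each group separately, and $U(\nu)$ is the profit from a single price. Since $S_\nu$ is constant on $[\kappa,1]$, the supremum can be restricted to $w\le\kappa$. Let
$$\rho_k=\inf_\nu\frac{U(\nu)}{\Pi(\nu)}.\tag{2}$$

**Theorem 1.** *Let $k>0$.*

*(i) If supply has elasticity at most $k$, then $V_b\ge\rho_kV_{opt}$ for every network and all buyer distributions.*

*(ii) For every $\varepsilon>0$, there is such an instance with $V_b\le(\rho_k+\varepsilon)V_{opt}$. Its network is complete, and all buyers' values are uniform on $[0,1]$.*

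To prove part (i), we start from a two-sided equilibrium. We give each buyer type a quota equal to its equilibrium quantity, and let it bid at most a fraction $t$ of its equilibrium payment. As $t$ grows, market prices rise, but no faster than proportionally. We use this fact to decompose each seller's price path into elementary paths, and we compare each of these with one group of the benchmark. This yields a profile whose single-price profit is at most $V_b$ and whose discriminatory profit is at least the two-sided revenue.

### 4.2. Evaluating the Guarantee

**Proposition 2.**

*(i) If $k\le1$, then $\rho_k=1-k(k+1)^{-(k+1)/k}$.*

*(ii) If $k>1$, then*
$$\Big(1+\frac1k\Big)\ln(1+k)-0.14\;\le\;\frac1{\rho_k}\;\le\;\Big(1+\frac1k\Big)\ln(1+k).$$
*For $k\ge2$, the constant $0.14$ can be replaced by $0.04$.*

**Table 1.** Worst-case revenue share of buyer-only fees.

| $k$ | 1/2 | 1 | 2 | 3 | 5 | 10 |
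|---|---|---|---|---|---|---|
| $\rho_k$ | 23/27 | 3/4 | 0.606–0.622 | 0.541–0.553 | 0.465–0.474 | 0.379–0.385 |

For every $k\le3.9$ we have $\rho_k>1/2$, so charging buyers improves on (F3) without any choice of side. The case $k=1$ gives the following.

**Corollary 1.** *If every $F_{s_i}$ is concave on $[0,\infty)$, then $V_b\ge\frac34V_{opt}$. The constant is tight even when all distributions are uniform.*

**Remark.** The fees behind Theorem 1(i) are found by solving convex programs. Trying $t=\kappa/n,2\kappa/n,\dots,\kappa$ loses at most a fraction $k/n$ of the guarantee, because $S_\nu$ is nondecreasing and $1-t\ge1/(k+1)$. For Corollary 1, inequality (10) below shows that the single value $t=1/4$ suffices.

## 5. Computational Limits of One-Sided Fees

The guarantees above leave open whether one can efficiently do better on instances that allow it. Our last result rules this out. For fixed $k$ and $\varepsilon$, its instances draw their distributions from a fixed finite list, and all masses are rational.

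**Theorem 2.** *Fix $\varepsilon>0$, and consider instances with $1-\varepsilon\le V_{opt}\le1$.*

*(i) For each fixed rational $k>0$, it is NP-hard to distinguish $V_b\ge1-\varepsilon$ from $V_b\le\rho_k+\varepsilon$ when supply has elasticity at most $k$. For $k=1$, this holds even if all distributions are uniform.*

*(ii) Without an elasticity bound, it is NP-hard to distinguish $V_b\ge1-\varepsilon$ from $\max\{V_s,V_b\}\le1/2+\varepsilon$.*

Consequently, unless P = NP, $\max\{V_s,V_b\}$ cannot be approximated in polynomial time within any constant factor above $1/2$. Under the elasticity bound, the same holds for $V_b$ and $\rho_k$. These factors match (F3) and Theorem 1.

The difficulty comes from indirect discrimination. By varying buyers' fees, the platform can give different prices to sellers in different network positions. We build networks in which the seller groups of a worst-case profile can be separated almost perfectly if a hidden set of buyer types exists. If it does not exist, then no fees do much better than a single price for all sellers.

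## 6. Conclusion

The factor 1/2 for charging the better side of a networked market is tight, both as a revenue guarantee and as an approximation factor. Under an elasticity bound $k$, the corresponding factor for charging buyers is $\rho_k$, and it is already attained on complete networks.

Two questions remain. First, we have not determined the worst case of $\max\{V_s,V_b\}/V_{opt}$ under an elasticity bound. For concave seller distributions it is at least $3/4$ by Corollary 1. It is at most $4/5$, as one sees by placing the tight instance of that corollary beside a copy of Example 1 with a quarter of its optimal revenue. Second, a platform could charge buyers in some parts of a connected network and sellers in others. Our results do not determine the performance of such schemes.

# Appendix

## A. Auxiliary Results

**Proof of Lemma 1.** Let $\hat q_j=\sum_i\hat x_{ij}$. In the first two steps we remove the buyer types with $\hat q_j=0$.

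*Step 1: Market-clearing prices.* Minimize the convex function
$$\Psi(p)=\sum_i\int_0^{p_i}S_i(w)\,dw-\sum_j\hat q_ju_j(p)$$
over $p\le\hat p$. Replacing $p$ by its positive part does not increase $\Psi$, so there is a minimizer with $0\le p\le\hat p$. Let $A=\{i:p_i=\hat p_i\}$.

The optimality conditions give a flow $x$ and multipliers $\eta_i\ge0$ that vanish outside $A$. They satisfy
$$\sum_ix_{ij}=\hat q_j,\qquad\sum_jx_{ij}=S_i(p_i)+\eta_i,$$
and $x_{ij}>0$ only if $p_i=u_j(p)$.

Let $J$ be the set of buyer types that buy from $A$ under $x$. Suppose that $x_{ij}>0$ with $i\in A$, and that $\hat x_{i'j}>0$. Then $\hat p_{i'}\le\hat p_i=p_i\le p_{i'}\le\hat p_{i'}$, so $i'\in A$. Thus the types in $J$ buy only from $A$ under $\hat x$, and
$$\sum_{i\in A}\big(S_i(p_i)+\eta_i\big)\le\sum_{j\in J}\hat q_j\le\sum_{i\in A}\sum_j\hat x_{ij}\le\sum_{i\in A}S_i(p_i).$$
Hence $\eta=0$.

*Step 2: Subscriptions.* By (b) and continuity, there is $y_j\ge v_j$ with $D_j(y_j)=\hat q_j$. Set $\mu_j^b=y_j-u_j(p)\ge v_j-u_j(\hat p)\ge0$. Then $(p,x)$ is an equilibrium, and its revenue $\sum_j\hat q_j\mu_j^b$ is at least the claimed amount.

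*Step 3: The removed types.* Restore these types with a subscription fee $M$, and take an equilibrium using (F1). Raising negative prices to zero preserves the equilibrium conditions, so we may assume that its prices $p'$ are nonnegative. They are bounded uniformly in $M$, since $S_i(p_i')\le\sum_jD_j(p_i')$.

As $M\to\infty$, the demand of the restored types vanishes. A subsequence of equilibria therefore converges to an equilibrium of the market without them. By (F1), that equilibrium has the revenue found in Step 2. The restored types pay nonnegative fees, so $V_b$ is at least this revenue. Q.E.D.

Call a profile *simple* if it consists of finitely many atoms, all at positive rational multiples of $\kappa$.

**Lemma 2.**

*(i) Every profile satisfies $\Pi(\nu)=\frac1\kappa\int_0^\kappa S_\nu(w)\,dw$.*

*(ii) If $g$ is positive, nondecreasing, and concave on $(0,\kappa^k]$, then $g(w^k)=S_\nu(w)$ on $(0,\kappa]$ for some profile $\nu$.*

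*(iii) For every $\delta>0$, there is a simple profile with $\Pi(\nu)=1$ and $U(\nu)\le\rho_k+\delta$. If $k$ is rational, its masses can be taken rational.*

**Proof.** For (i), integrate the identity $\int_0^\kappa\min\{1,(w/c)^k\}\,dw=\kappa(1-c)$ against $\nu$.

For (ii), let $\bar z=\kappa^k$ and use the representation
$$g(z)=g(0+)+g'(\bar z-)\,z+\int_{(0,\bar z)}\min\{z,r\}\,d(-g')(r).$$
It writes $g$ as a mixture of the functions $\min\{1,z/c^k\}$, $c\in[0,\kappa]$, with total mass $g(\bar z)$.

For (iii), take a profile that is nearly optimal in (2), and move each point up to the nearest positive multiple of $\kappa/n$. This does not increase $S_\nu$, and it lowers $\Pi$ by at most $\nu([0,\kappa])/n$. Take $n$ large, round the masses down to nearby rationals, and rescale. Q.E.D.

The next lemma builds the instances for Theorems 1(ii) and 2. A *set system* consists of a finite set $\Omega$ and two nonempty lists $H_0,H_1$ of nonempty subsets of $\Omega$. For $A\subseteq\Omega$, let $h_r(A)$ be the fraction of the entries of $H_r$ that intersect $A$. The *advantage* of the system is
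$$\Delta=\max_{A\subseteq\Omega}\big(h_1(A)-h_0(A)\big)\in[0,1].$$

**Lemma 3.** *Fix $\delta>0$ and a simple profile $\nu$ with $L$ atoms and $\Pi(\nu)=1$. For every set system there is an instance, with buyer values uniform on $[0,1]$ and supply elasticity at most $k$, such that*
$$1-\delta\le V_{opt}\le1,\qquad 1-L(1-\Delta)-\delta\;\le\;V_b\;\le\;U(\nu)+L\Delta.$$
*If $\nu$ has rational atoms and masses, the instance can be built in polynomial time. Its network is complete if $|\Omega|=1$, and all its distributions are uniform if $k=1$.*

**Proof.** Let $\nu$ have atoms $c_1<\dots<c_L$ with masses $a_1,\dots,a_L$, and let $a=\sum_\ell a_\ell$. Define
$$\pi_\ell(w)=a_\ell(1-w)\min\{1,(w/c_\ell)^k\}.$$
Since $c_\ell\le\kappa$, this function increases on $[0,c_\ell]$ and decreases afterwards. Moreover, $\sum_\ell\pi_\ell(c_\ell)=1$, and $\sum_\ell\pi_\ell(w)\le U(\nu)$ on $[0,1]$.

*Step 1: Construction.* The buyer types are the pairs $(r,\omega)\in\{1,\dots,L\}\times\Omega$. Each has values uniform on $[0,1]$ and an integer mass $b$ with $a^2/b\le\delta$ and $a/b\le1-\kappa$.

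For each *level* $\ell\in\{1,\dots,L\}$, create one seller type for each tuple $(e_1,\dots,e_L)$ in which $e_r$ is an entry of $H_1$ for $r\le\ell$ and an entry of $H_0$ for $r>\ell$. This type is compatible with $(r,\omega)$ exactly when $\omega\in e_r$. The level-$\ell$ types share the mass $a_\ell$ equally and have distribution $(w/c_\ell)^k$ on $[0,c_\ell]$. Delete any isolated buyer types.

There are at most $L(|H_0|+|H_1|)^L$ seller types, and Assumptions 1 and 2 hold. In a uniformly random type of a given level, the sets $e_1,\dots,e_L$ are independent.

*Step 2: Bounds on $V_{opt}$.* Trading buyers pay less than one. By (1), every equilibrium therefore satisfies
$$V\le\sum_{i:\,q_i^s>0}(1-w_i)S_i(w_i)\le\sum_\ell\pi_\ell(c_\ell)=1.\tag{3}$$
Conversely, send the entire mass of each seller type to one of its neighbors. By (F2), $V_{opt}\ge\sum_\ell a_\ell(1-a/b-c_\ell)\ge1-\delta$.

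*Step 3: Lower bound on $V_b$.* Let $A$ attain the advantage, so that $h_1(A)\ge\Delta$ and $h_0(A)\le1-\Delta$. Set $z_{(r,\omega)}=c_r$ if $\omega\in A$, and $z_{(r,\omega)}=0$ otherwise. Let $\hat p_i=\max_{j\in N(i)}z_j$, and send flow $S_i(\hat p_i)$ from $i$ to a neighbor $j$ that attains this maximum.

Every neighbor of that $j$ has price at least $z_j$, so $u_j(\hat p)=\hat p_i\le\kappa$. Hence Lemma 1 applies with $v_j=1-a/b$, for which $D_j(v_j)=a$.

A level-$\ell$ type has $\hat p_i=c_\ell$ whenever $e_\ell$ intersects $A$ and no $e_r$ with $r>\ell$ does. By the union bound, this holds for at least a fraction $1-L(1-\Delta)$ of the level. Therefore
$$V_b\ge\sum_i(1-\hat p_i)S_i(\hat p_i)-a^2/b\ge1-L(1-\Delta)-\delta.$$

*Step 4: Comparing adjacent levels.* Take any equilibrium with buyer-only fees, so that $w_i=p_i$. Let $z_j$ now be the projection of $u_j(p)$ onto $[0,1]$. If seller type $i$ trades, then $0<p_i<1$. Also $p_i\ge u_j(p)$ for all $j\in N(i)$, with equality for a trading partner. Thus $p_i=\max_{j\in N(i)}z_j$.

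Let $W_\ell$ be the value of $\max_{j\in N(i)}z_j$ for a uniformly random level-$\ell$ type $i$. Since $\pi_\ell\ge0$ on $[0,1]$, the first inequality in (3) gives
$$V\le\sum_\ell\mathbb E\,\pi_\ell(W_\ell).\tag{4}$$

Fix $z\in[0,1]$, and let $A_r=\{\omega:z_{(r,\omega)}>z\}$. Levels $\ell$ and $\ell+1$ differ only in the distribution of $e_{\ell+1}$. Let $\sigma$ be their common probability that $e_r$ misses $A_r$ for all $r\ne\ell+1$. Then
$$\Pr[W_\ell\le z]-\Pr[W_{\ell+1}\le z]=\sigma\big(h_1(A_{\ell+1})-h_0(A_{\ell+1})\big)\le\Delta.$$
Consequently, the quantile functions $Q_\ell(y)=\min\{z\in[0,1]:\Pr[W_\ell\le z]\ge y\}$ satisfy $Q_{\ell+1}(y-\Delta)\le Q_\ell(y)$ for $\Delta<y\le1$.

*Step 5: Upper bound on $V_b$.* If $L\Delta\ge1$, the bound follows from (3). Otherwise, fix $y\in(L\Delta,1]$ and set $\xi_\ell=Q_\ell(y-\ell\Delta)$. By Step 4, $\xi_1\ge\dots\ge\xi_L$, whereas $c_1<\dots<c_L$.

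Consider the closed intervals with endpoints $\xi_\ell$ and $c_\ell$. Because the two sequences are ordered oppositely, no interval lies strictly to the left of another. The intervals therefore have a common point $w$. Moving $\xi_\ell$ toward the peak $c_\ell$ cannot lower $\pi_\ell$, so
$$\sum_\ell\pi_\ell\big(Q_\ell(y-\ell\Delta)\big)\le\sum_\ell\pi_\ell(w)\le U(\nu).$$
Integrate over $y\in(L\Delta,1]$. For each $\ell$, this covers all quantiles of $W_\ell$ except a set of measure $L\Delta$, on which $\pi_\ell\le\pi_\ell(c_\ell)$. Hence (4) gives $V\le U(\nu)+L\Delta$. Q.E.D.

## B. Proof of Results in Section 3

**Proof of Proposition 1.** Fix $L\ge2$ and a large $k\ge2^L$. On the complete network with $L$ types per side, let $s_\ell=b_\ell=2^\ell$ and, for nonnegative arguments,
$$F_{b_\ell}(y)=\min\Big\{1,\Big(\frac y{1+2^{-\ell}}\Big)^k\Big\},\qquad F_{s_\ell}(w)=\min\Big\{1,\Big(\frac w{1-2^{-\ell}}\Big)^k\Big\}.$$
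Assumption 1 is immediate. Assumption 2 holds because $r(1-r)^{1/k}$ and $-r^{1+1/k}$ are strictly concave.

In (F2), the flow $x_{\ell\ell}=(1-1/L)2^\ell$ has a value that tends to $2L-2$ as $k\to\infty$. Hence $V_{opt}\ge2L-3$ for large $k$.

In any equilibrium, (1) can be written as
$$V=\sum_\ell(y_\ell-1)D_\ell(y_\ell)+\sum_\ell(1-w_\ell)S_\ell(w_\ell).$$
Each term of the first sum is at most one. So is each term of the second, because $1-2^{-\ell}\le\kappa$ implies that it is maximized at $w_\ell=1-2^{-\ell}$. Suppose that some trade occurs, and let $p>0$ be the lowest price.

*Only sellers are charged.* Then $y_\ell=p$ for all $\ell$. If $p\le1$, the first sum is nonpositive. If $p>1$, only types with $2^\ell<1/(p-1)$ trade, and their total mass is at most $2/(p-1)$. Thus $V_s\le L+2$.

*Only buyers are charged.* Then every seller type has positive supply, so $w_\ell=p$ for all $\ell$. If $p\ge1$, the second sum is nonpositive. If $p<1$, the types with $2^\ell\le2/(1-p)$ contribute at most $4$ to it. Every other type has $p<1-2^{1-\ell}\le(1-2^{-\ell})^2$. These types together contribute at most $2^{L+1}(1-2^{-L})^k$, which is below one for large $k$. Thus $V_b\le L+5$.

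The ratio $(L+5)/(2L-3)$ tends to $1/2$ as $L\to\infty$. Q.E.D.

## C. Proof of Results in Section 4

**Proof of Theorem 1.** Part (ii) follows from Lemmas 2(iii) and 3 with $|\Omega|=1$, for which $\Delta=0$. We prove part (i).

Fix any fees and an equilibrium with flow $x$ and revenue $V>0$. We construct a profile $\nu$ with $U(\nu)\le V_b$ and $\Pi(\nu)\ge V$, which implies $V_b\ge\rho_kV$.

We work on the subnetwork of types that trade in this equilibrium. For these types, write $c_i=w_i>0$ and $v_j=y_j>0$, and let $\bar v=\max_jv_j$. Define
$$\hat S_i(w)=q_i^s\min\{1,(w^+/c_i)^k\}.$$
The elasticity bound and the monotonicity of $S_i$ give $\hat S_i\le S_i$.

*Step 1: A family of buyer-only plans.* For $t\in(0,1]$, consider the convex function
$$\Phi_t(p)=\sum_i\int_0^{p_i}\hat S_i(w)\,dw+\sum_jq_j^b\big(tv_j-u_j(p)\big)^+.$$
Replacing $p$ by $p^+$ does not increase $\Phi_t$, and lowering a coordinate from above $t\bar v$ to $t\bar v$ strictly decreases it. Hence the nonnegative minimizers of $\Phi_t$ form a nonempty compact set, with all coordinates at most $t\bar v$.

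Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. We have $u_j(p\wedge p')=\min\{u_j(p),u_j(p')\}$ and $u_j(p\vee p')\ge\max\{u_j(p),u_j(p')\}$. Therefore $\Phi_t$ is submodular, and it has a least nonnegative minimizer $p(t)$.

The condition $0\in\partial\Phi_t(p(t))$ yields a flow $x(t)$ with three properties:

- $x_{ij}(t)>0$ only if $p_i(t)=u_j(p(t))\le tv_j$;
- $\sum_jx_{ij}(t)=\hat S_i(p_i(t))$;
- $\sum_ix_{ij}(t)\le q_j^b=D_j(v_j)$, with equality if $u_j(p(t))<tv_j$.

Give the omitted seller types the price $\bar v$, and give all omitted types zero flow. Lemma 1 then yields
$$V_b\ge R(t)-\sum_iY_i(t),\quad\text{where}\quad R(t)=\sum_{i,j}v_jx_{ij}(t),\quad Y_i(t)=p_i(t)\hat S_i(p_i(t)).\tag{5}$$

*Step 2: Prices rise at most proportionally.* We claim that, for $t<t'$,
$$p(t)\le p(t')\le(t'/t)\,p(t).\tag{6}$$
We use the standard argument of Topkis (1978). Write $p=p(t)$ and $p'=p(t')$. The difference $\Phi_{t'}-\Phi_t$ is nonincreasing in each price. Together with submodularity, this gives
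$$\Phi_t(p\wedge p')-\Phi_t(p)\le\Phi_t(p')-\Phi_t(p\vee p')\le\Phi_{t'}(p')-\Phi_{t'}(p\vee p')\le0.$$
So $p\wedge p'$ minimizes $\Phi_t$, and hence $p\le p'$.

Next, $p(t)/t$ is the least nonnegative minimizer of
$$G_t(\lambda)=\frac{\Phi_t(t\lambda)}t=\sum_i\int_0^{\lambda_i}\hat S_i(tz)\,dz+\sum_jq_j^b\big(v_j-u_j(\lambda)\big)^+.$$
Here $G_t-G_{t'}$ is nonincreasing in each coordinate. The same argument with $t$ and $t'$ exchanged gives $p(t')/t'\le p(t)/t$. This proves (6), which also shows that $p(\cdot)$ is continuous.

*Step 3: Separating the revenue by seller.* Let
$$Z_i(t)=q_i^sc_i\min\{1,p_i(t)/c_i\}^{k+1},\qquad Z=\sum_iZ_i.$$
Direct integration gives $Y_i(t)-\int_0^{p_i(t)}\hat S_i(w)\,dw=\kappa Z_i(t)$.

For any $t'$ and $p$, bound each integral in $\Phi_{t'}(p)$ from below by its tangent at $p_i(t)$. Bound the second sum from below by $\sum_{i,j}x_{ij}(t)(t'v_j-p_i)$. The terms in $p$ cancel, leaving
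$$\Phi_{t'}(p)\ge t'R(t)-\kappa Z(t).$$
By the properties of $x(t)$, equality holds when $t'=t$ and $p=p(t)$.

Thus $\varphi(t):=\min\Phi_t$ equals $tR(t)-\kappa Z(t)$, and it is an upper envelope of affine functions with bounded slopes. It is therefore Lipschitz, with $\varphi'=R$ almost everywhere. It follows that $(\varphi(t)/t)'=\kappa Z(t)/t^2$ almost everywhere. Also $0\le\varphi(t)\le\Phi_t(t\bar v\mathbf 1)=O(t^{k+1})$, so $\varphi(t)/t\to0$ as $t\to0$.

Define the linear operators
$$If(t)=\kappa\int_0^t\frac{f(s)}{s^2}\,ds,\qquad Tf(t)=\frac{\kappa f(t)}t+If(t).$$
We have shown that $\varphi(t)/t=IZ(t)$, and hence $R=TZ$.

To relate this to $V$, bound each integral in $\Phi_\kappa(p)$ by its tangent at $c_i$, which is $q_i^s(p_i-\kappa c_i)$. Bound the second sum by $\sum_{i,j}x_{ij}(\kappa v_j-p_i)$, using the original flow. By (1), this gives $\varphi(\kappa)\ge\kappa V$. Together with (5), we obtain
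$$V_b\ge\sum_i\big(TZ_i(t)-Y_i(t)\big)\ \text{ for all }t\in(0,\kappa],\qquad V\le\sum_iIZ_i(\kappa).\tag{7}$$

*Step 4: Decomposing each price path.* Let $\tau_i>0$ be the first $t\le\kappa$ with $p_i(t)=c_i$, and let $\tau_i=\kappa$ if there is none. On $(0,\tau_i]$ we have
$$Y_i(t)=Z_i(t)=g_i(t)\,t^{k+1},\qquad g_i(t):=q_i^sc_i^{-k}\big(p_i(t)/t\big)^{k+1}.$$
The function $g_i$ is bounded, and by (6) it is continuous and nonincreasing. Hence $g_i(t)=g_i(\tau_i)+\beta_i((t,\tau_i])$ for a finite measure $\beta_i$ on $(0,\tau_i]$.

For $\tau_i<t\le\kappa$, (6) gives $c_i\le p_i(t)\le c_it/\tau_i$. So $Z_i(t)=g_i(\tau_i)\tau_i^{k+1}$ and $Y_i(t)\le g_i(\tau_i)\tau_i^k\,t$ in that range.

Define $f_c(t)=\min\{t,c\}^{k+1}$ and $d_c(t)=t^{k+1}\mathbf 1\{t<c\}$. On all of $(0,\kappa]$, we conclude that
$$\begin{aligned}Z_i(t)&=g_i(\tau_i)f_{\tau_i}(t)+\int d_c(t)\,d\beta_i(c),\\ Y_i(t)&\le g_i(\tau_i)\,t\min\{t,\tau_i\}^k+\int d_c(t)\,d\beta_i(c).\end{aligned}\tag{8}$$

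*Step 5: Comparing with the benchmark.* Let $c,t\in(0,\kappa]$. Direct integration gives
$$Tf_c(t)=\min\{t,c\}^k,\qquad If_c(\kappa)=(1-c)c^k,\qquad Id_c(\kappa)=\frac{c^k}{k+1},$$
$$Td_c(t)-d_c(t)=\begin{cases}(1-t)t^k,&t<c,\\ c^k/(k+1),&t\ge c.\end{cases}$$
Let $\theta(c)=1/\big((k+1)(1-c)\big)$. Since $c\le\kappa$, we have $\theta(c)\le1$. Checking the cases $t<c$ and $t\ge c$ separately, we get
$$Td_c(t)-d_c(t)\ge\theta(c)(1-t)\min\{t,c\}^k,\qquad Id_c(\kappa)=\theta(c)(1-c)c^k.\tag{9}$$

Let $\nu$ be the sum, over $i$, of an atom of mass $g_i(\tau_i)\tau_i^k$ at $\tau_i$ and the measure $\theta(c)c^k\,d\beta_i(c)$. Substitute (8) into (7), exchange the order of integration, and apply (9). This yields
$$V_b\ge(1-t)S_\nu(t)\ \text{ for all }t\in(0,\kappa],\qquad V\le\Pi(\nu).$$
Since $V>0$, the measure $\nu$ is nonzero, and it is the required profile. Q.E.D.

**Proof of Proposition 2.**

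*Proof of part (i).* Let $t=k(k+1)^{-(k+1)/k}<\kappa$. Then $t^k=\kappa^k/(k+1)$ is the average of $w^k$ over $(0,\kappa)$. Every $S_\nu$ is a concave function of $w^k$. By Lemma 2(i) and Jensen's inequality,
$$\Pi(\nu)\le S_\nu(t).\tag{10}$$
Hence $U(\nu)\ge(1-t)\Pi(\nu)$, and $\rho_k\ge1-t$.

For the converse, let $a=(k+1)t^{k-1}(\kappa-t)>0$. Let $\nu$ have mass $a$ at $0$ and mass $\kappa^k$ at $\kappa$. Then $\Pi(\nu)=a+t^k$, and $S_\nu(w)=a+w^k$ on $(0,\kappa]$. For $k\le1$, the function $(1-w)(a+w^k)$ is concave, and its derivative vanishes at $t$. Thus $U(\nu)=(1-t)\Pi(\nu)$.

*Proof of part (ii).* By Lemma 2(i), every profile satisfies
$$\Pi(\nu)\le\frac1\kappa\int_0^\kappa\frac{U(\nu)}{1-w}\,dw=\Big(1+\frac1k\Big)\ln(1+k)\,U(\nu).$$
This gives the upper bound on $1/\rho_k$.

For the lower bound, regard $1/(1-w)$ as a function of $w^k$. Its derivative is $1/\big(kw^{k-1}(1-w)^2\big)$. It is therefore concave up to $\bar w=(k-1)/(k+1)$ and convex afterwards. Continue it beyond $\bar w$ by its tangent:
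$$S(w)=\begin{cases}\dfrac1{1-w},&0<w\le\bar w,\\[2mm]\dfrac{(k+1)^2}{4k}+\dfrac{k^2-1}{4k}\Big(\dfrac w{\bar w}\Big)^k,&\bar w<w\le\kappa.\end{cases}$$
By Lemma 2(ii), $S=S_\nu$ for some profile $\nu$. Convexity gives $S(w)\le1/(1-w)$, so $U(\nu)\le1$. Lemma 2(i) then gives
$$\frac1{\rho_k}\ge\Pi(\nu)=\Big(1+\frac1k\Big)\ln\frac{k+1}2+\frac1k+\frac14\Big(\frac k{k-1}\Big)^{k-1}.$$
With $y=1/k\in(0,1)$, the difference between the two bounds is
$$\chi(y)=(1+y)\ln2-y-\tfrac14e^{\psi(y)},\qquad\psi(y)=-\frac{1-y}y\ln(1-y)=1-\sum_{n\ge1}\frac{y^n}{n(n+1)}.$$
The coefficient of $y^n$ in $(\psi')^2$ is $\sum_{r=0}^n\frac1{(r+2)(n-r+2)}\le\frac{n+1}{n+3}$, and the right side is the coefficient of $y^n$ in $-\psi''$. Thus $e^\psi$ is concave and $\chi$ is convex. The claim follows from
$$\chi(0+)=\ln2-\tfrac e4<0.02,\qquad\chi(\tfrac12)=\tfrac32\ln2-1<0.04,\qquad\chi(1-)=2\ln2-\tfrac54<0.14.$$
Q.E.D.

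**Proof of Corollary 1.** If $F$ is concave and $F(0)=0$, then $F(w)/w$ is nonincreasing. Apply Theorem 1 with $\rho_1=3/4$. For $k=1$, the instances of Lemma 3 use only uniform distributions. Q.E.D.

## D. Proof of Results in Section 5

A *monomial* is a conjunction of Boolean literals. We use the following theorem of Feldman (2006) and Feldman et al. (2009).

**(F4)** *For every fixed $\delta>0$, given a list of labeled examples from $\{0,1\}^n$, it is NP-hard to distinguish between two cases: some monomial agrees with at least a fraction $1-\delta$ of the labels, or every monomial agrees with at most a fraction $1/2+\delta$.*

We count both constant functions as monomials. The theorem remains true even when its second case covers all halfspaces (Feldman et al. 2012).

**Lemma 4.** *For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish set systems with $\Delta\ge1-\eta$ from those with $\Delta\le\eta$.*

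**Proof.** Apply (F4) with $\delta=\eta/4$, and let $\alpha$ be the fraction of negative examples. If $|\alpha-1/2|>\delta$, a constant function rules out the second case, and we output a fixed system with $\Delta=1$.

Otherwise, let $\Omega$ be the set of $2n$ literals, and map each example to the set of the $n$ literals that it falsifies. Negative examples form $H_1$ and positive examples form $H_0$. The conjunction of $A\subseteq\Omega$ is false on an example exactly when $A$ intersects the example's set. Its agreement is therefore
$$\alpha h_1(A)+(1-\alpha)\big(1-h_0(A)\big)=\frac{1+h_1(A)-h_0(A)}2+\Big(\alpha-\frac12\Big)\big(h_1(A)+h_0(A)-1\big).$$
The last term has absolute value at most $\delta$, so the best agreement is within $\delta$ of $(1+\Delta)/2$. The two cases of (F4) thus give $\Delta\ge1-4\delta$ and $\Delta\le4\delta$, respectively. Q.E.D.

**Proof of Theorem 2.** It suffices to consider small $\varepsilon$.

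*Proof of part (i).* By Lemma 2(iii), fix a simple profile with rational atoms and masses, $\Pi(\nu)=1$, and $U(\nu)\le\rho_k+\varepsilon/2$. Its number of atoms $L$ depends only on $k$ and $\varepsilon$. Take a set system from Lemma 4 with $\eta=\varepsilon/(2L)$, and apply Lemma 3 with $\delta=\varepsilon/2$.

The resulting instance has $1-\varepsilon\le V_{opt}\le1$. If $\Delta\ge1-\eta$, then $V_b\ge1-\varepsilon$. If $\Delta\le\eta$, then $V_b\le\rho_k+\varepsilon$.

*Proof of part (ii).* By Proposition 2(ii), there is an integer $k$ with $\rho_k\le\varepsilon/2$. Part (i), applied with $\varepsilon/2$, gives instances with $1-\varepsilon\le V_{opt}\le1$ for which it is NP-hard to distinguish $V_b\ge1-\varepsilon$ from $V_b\le\varepsilon$.

Take the disjoint union of such an instance with the instance of Example 1, and halve all masses. Each of $V_{opt}$, $V_b$, and $V_s$ is additive over components and scales with the masses. The union therefore has $1-\varepsilon\le V_{opt}\le1$.

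In the first case, $V_b\ge1-\varepsilon$. In the second case, buyer-only fees earn at most $\varepsilon/2$ from the hard instance, and seller-only fees earn at most $\varepsilon/2$ from Example 1. Neither part can yield more than $1/2$, so $\max\{V_s,V_b\}\le(1+\varepsilon)/2$. Q.E.D.
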